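# Which Value Matrices Reduce Dimension In-Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

De Senneville et al. (2026) found that vision-language models compress in-context images into a small subspace shared across tasks. They explain this with a linear attention circuit whose value matrix is the identity on a subspace chosen by hand. We ask what the same circuit computes when the value matrix $V$ is arbitrary. It is then no longer a descent method, but from small initial states its continuous-depth limit still reduces dimension. (1) If $V$ has no eigenvalue on the imaginary axis, the output consists of exact principal components of the context. Under an essentially necessary positivity condition these are the leading ones, and their number is capped by the number of eigenvalues of $V$ with positive real part. (2) Suitable leading eigenvectors of $V$ draw all contexts of $M$ images into the same $M$ dimensions, without any bottleneck. (3) Every $V$ with enough expanding eigenvalues, including an untrained Gaussian matrix, preserves all similarities exactly.

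## 1 Introduction

To classify a query image from a few labeled examples, a model must compare their representations. De Senneville et al. (2026) showed that large vision-language models do so in a **S**hared **D**iscriminative **G**eometry (SDG), a subspace of about ten dimensions common to all the tasks they tested.

Their explanation is a circuit with two parts. The key-query (KQ) part scores each pair of examples by the difference between its original and compressed similarity. The output-value (OV) part is a multiple of the identity on the compressed coordinates. Each layer is then a gradient step on the Gram error.

This construction takes the subspace and its dimension as given. A trained head also has no reason to have an OV matrix that is the identity, or even symmetric. We therefore keep the KQ part and ask: **which value matrices reduce dimension, and how do they determine the subspace and its size?**

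**We make three contributions.** (I) We characterize the value matrices for which the output always consists of principal components. Up to a boundary case, we also characterize those that select the leading ones. (II) We show that a shared $M$-dimensional subspace can emerge at any width. (III) We show that a wide value matrix needs no training.

## 2 Related Work

**Principal Component Flows.** For $V=I$ the circuit is gradient descent on symmetric matrix factorization, whose flow is well understood (Mohammadi et al., 2024). It is closely related to Oja's flow (Yan et al., 1994). Tsuzuki and Ohki (2025) treat Oja's flow for a nonsymmetric data matrix through a closed-form Riccati solution. Here the data matrix is symmetric, and a second, arbitrary matrix multiplies the gradient. The sequential appearance of components from small initialization is known for $V=I$ (Li et al., 2021). We determine where a general $V$ puts them.

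**Attention Dynamics.** The spectrum of the value matrix governs token clustering (Geshkovski et al., 2023; Altafini, 2025). Castin et al. (2025) obtain rank-deficient limits for Gaussian tokens under assumptions on the weights. Li et al. (2026) show that linear attention with nonsymmetric values can oscillate. These works do not concern the preservation of an input Gram matrix. Elhage et al. (2021) use positive OV eigenvalues as an empirical sign of copying.

**Stability and Control.** We use the inertia theorem of Ostrowski and Schneider (1962) and the diagonal scaling of Fisher and Fuller (1958). Our positivity condition is related to H-stability (Carlson, 1968). The volume count behind Theorem 4 adapts an idea from data-rate theorems (Nair and Evans, 2004; Colonius and Kawan, 2009). Its conclusion resembles feedback alignment (Lillicrap et al., 2016), where a random matrix also replaces part of a gradient.

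## 3 Preliminaries

### 3.1 Setting

**Context.** The context is $X\in\mathbb R^{D_\uparrow\times M}$, with Gram matrix $G=X^\top X$. Except in Theorem 4, we assume that its eigenvalues satisfy $\lambda_1>\dots>\lambda_M>0$. The corresponding principal directions of $X$ are $u_1,\dots,u_M$.

**Model.** The compressed states are $Z\in\mathbb R^{D\times M}$, where $D$ need not be small. With $W_{KQ}=\operatorname{diag}(I,-I)$ and $W_{OV}=\eta\operatorname{diag}(0,V)$, a non-causal linear attention layer computes

$$Z_{\ell+1}=Z_\ell+\eta VZ_\ell\,(G-Z_\ell^\top Z_\ell).\tag{1}$$

The original circuit has $V=I$. We study the limit of many small layers,

$$\dot Z=VZE,\qquad E=G-Z^\top Z,\tag{2}$$

and return to (1) in Theorems 2 and 3.

**Initialization.** We call $Z_0$ *admissible* if $Z_0^\top Z_0\preceq G$. Every sufficiently small $Z_0$ is admissible. Some such condition is needed: for $D=M=1$ and $V=-1$, every other initial state blows up.

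**Value matrices.** A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis, and *stable* if all its eigenvalues have negative real part. The *expanding subspace* $\mathcal U$ of $V$ is the invariant subspace of the eigenvalues with positive real part, and $k=\dim\mathcal U$.

We say that $V$ is *positive on* a subspace $\mathcal S$ if $u^\top Vu>0$ for all nonzero $u\in\mathcal S$. We write $\operatorname{dist}(Z,\mathcal S)$ for the Frobenius norm of the projection of $Z$ onto $\mathcal S^\perp$.

### 3.2 Motivation

Take a single image. Then $z(t)=e^{s(t)V}z_0$, where $\dot s=\lambda_1-\|z\|^2$. If $V=\operatorname{diag}(1,-1)$ and $z_0$ is close to the second axis but not on it, the Gram error first increases. The descent argument used for $V=I$ therefore fails.

Yet $s$ keeps growing until the expanding coordinate brings $\|z\|^2$ to exactly $\lambda_1$. **Here the scores decide when to stop, and the value matrix only needs to expand in some direction.** The following sections extend this to whole contexts.

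## 4 Dimensionality Reduction with a General Value Matrix

### 4.1 The output consists of principal components

**Theorem 1.** *Let $V$ be hyperbolic and $Z_0$ admissible. Then (2) converges to*

$$Z_\infty=\sum_{i\in J}q_i\,u_i^\top X\tag{3}$$

*for some $J\subseteq\{1,\dots,M\}$ and orthonormal vectors $q_i$. Moreover, $\operatorname{dist}(Z(t),\mathcal U)\le C_V\operatorname{dist}(Z_0,\mathcal U)$ for all $t$, where $C_V$ depends only on $V$.*

Each principal component is thus either preserved exactly or erased. Hyperbolicity is also necessary. Otherwise, take $M=1$ and a small nonzero $z_0$ in the real eigenspace of an imaginary eigenvalue. Then $\|e^{sV}z_0\|$ stays small and bounded away from zero.

### 4.2 Which components are kept

**Theorem 2.** *Let $V$ be hyperbolic.*

*(a) Suppose $V$ is positive on $\mathcal U$. For every context there is $\delta>0$ such that almost every admissible $Z_0$ with $\operatorname{dist}(Z_0,\mathcal U)\le\delta$ gives*

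$$J=\{1,\dots,\min(k,M)\}.$$

*Convergence is exponential. The same holds for the layers (1) when $\eta$ is below a threshold depending on $V$, $G$ and $Z_0$.*

*(b) Suppose $u^\top Vu<0$ for some $u\in\mathcal U$. Then the conclusion of (a) fails for some context. For every $\delta$, a nonempty open set of such initial states erases a component while keeping a smaller one.*

Part (a) covers every hyperbolic normal matrix, including symmetric and orthogonal ones, and almost every small initialization. **In this regime the circuit computes the best approximation of $G$ of rank at most $k$, where $k$ counts the expanding eigenvalues of $V$.**

**Consequence for head selection.** De Senneville et al. select heads with a low score $s_{OV}$. In the present model, their normalized score is

$$s_{OV}=1-\frac{\operatorname{tr}(VV^\top)}{\sqrt D\,\|VV^\top\|_F},$$

which depends only on singular values. The matrix $\operatorname{diag}(I_k,-I_{D-k})$ has the best score for every $k$, although for $k=0$ it erases the context. The matrix $\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ has nearly the worst score for small $\epsilon>0$, yet it keeps $\min(D,M)$ components. This does not affect their ablation results, but it suggests examining eigenvalues as well.

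## 5 Why the Subspace Is Shared and Low-Dimensional

For $V=I$, the column space of $Z$ never changes. If $Z_0$ is a random projection of $X$ and $D\gg M$, different contexts therefore end in different subspaces. Unequal eigenvalues change this.

**Theorem 3.** *Suppose $V$ has simple eigenvalues $v_1>\dots>v_M>0$, and all its other eigenvalues have real part below $v_M$. Let $q_1,\dots,q_M$ be the corresponding unit eigenvectors, and suppose $V$ is positive on their span $\mathcal S$. Fix a context and let $Z_0=\alpha Y$. For almost every $Y$:*

*(a) For all small $\alpha>0$, the flow converges and $Z_\infty^\top Z_\infty=G$. Moreover, $\operatorname{dist}(Z_\infty,\mathcal S)\to0$ as $\alpha\to0$.*

*(b) If the $q_i$ are orthogonal, then $Z_\infty\to\sum_{i\le M}\pm\,q_iu_i^\top X$ as $\alpha\to0$.*

*The same holds for (1) when $\eta$ is small enough in terms of $\alpha$.*

Nothing else is assumed about $V$, which may be singular or have full rank. **The subspace $\mathcal S$ depends only on the weights, while the features stored in it depend on the context.** The same combination is reported for the SDG. In case (b), the $i$-th principal component of each context is written along the $i$-th eigenvector of $V$.

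## 6 Untrained Value Matrices

By Theorem 2(b), a non-normal matrix can trap the circuit in a wrong solution. When many eigenvalues expand, a random initial state avoids all such traps, for all contexts at once. We normalize so that $\|V\|_2\le1$ and $G\preceq I$.

**Theorem 4.** *Let $V$ be any real matrix with $\|V\|_2\le1$. Let $m$ be the number of its eigenvalues with real part at least $\gamma\in(0,1]$, counted with multiplicity. Let $Z_0$ have independent $\mathcal N(0,\alpha^2)$ entries, with $L=\log(1/\alpha)\ge1$. Suppose*

$$m\ge315\,M^3L/\gamma^2.$$

*With probability at least $1-e^{-mML}$, the following holds simultaneously for all $G$ with $Z_0^\top Z_0\preceq G\preceq I$. The flow converges, $Z_\infty^\top Z_\infty=G$, and*

$$\int_0^\infty\|G-Z^\top Z\|_F\,dt\le\frac{3ML}{\gamma}.$$

For example, let $V$ have independent $\mathcal N(0,1/(9D))$ entries. With probability tending to one as $D\to\infty$, we have $\|V\|_2\le1$. The circular law (Tao and Vu, 2010) says that the eigenvalues become uniform on the disc of radius $1/3$, so at least $D/6$ of them have real part above $1/6$.

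Taking $\alpha=(9\kappa D)^{-1/2}$ makes $Z_0$ admissible for all $G\succeq I/\kappa$ with high probability. **An untrained value matrix of width $D\ge CM^3\log(\kappa D)$ therefore preserves every Gram matrix with spectrum in $[1/\kappa,1]$, whatever the input dimension $D_\uparrow$.**

## 7 Conclusion

The circuit of de Senneville et al. reduces dimension even when it is not a gradient method. Its scores force the output onto principal components. The spectrum of its value matrix governs how many are kept and where they are stored.

**Future Work.** Theorem 3 suggests comparing the learned SDG with the leading invariant subspaces of trained OV matrices. We do not know whether $M^3$ in Theorem 4 can be lowered to $M$, up to logarithms. By Theorem 2(a), fewer than $M$ expanding eigenvalues do not suffice in general.

**Limitations.** We ran no experiments. Attention is linear, non-causal and tied across layers, as in the original construction. Unlike the original theorem for $V=I$, our results need an admissible initialization and give no explicit step size. Theorems 1 and 4 concern the flow only. Theorem 2 leaves open the case where $u^\top Vu$ is semidefinite and singular on $\mathcal U$.

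---

## Supplementary Material Overview

- Sec. A: Convergence (Theorem 1)
- Sec. B: Selection of Components (Theorem 2)
- Sec. C: The Shared Subspace (Theorem 3)
- Sec. D: Arbitrary Wide Matrices (Theorem 4)

In Secs. A–C we multiply $Z$ on the right by the eigenvector matrix of $G$, so that $G=\Lambda=\operatorname{diag}(\lambda_i)$. The columns of $Z$ then satisfy

$$\dot z_i=V(\lambda_iI-ZZ^\top)z_i.\tag{4}$$

## A Convergence

**Proof outline.** The error $E$ stays positive semidefinite. This makes an indefinite quadratic function of $Z$ monotone, which forces convergence.

### A.1 The error keeps its sign

This step holds for every $V$. With $P=Z^\top VZ$, equation (2) gives

$$\dot E=-PE-EP^\top.\tag{5}$$

Hence $E(t)=\Psi(t)E(0)\Psi(t)^\top$, where $\dot\Psi=-P\Psi$ and $\Psi(0)=I$. For admissible $Z_0$ it follows that

$$0\preceq E(t)\preceq G,\qquad Z(t)^\top Z(t)\preceq G.\tag{6}$$

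In particular, the solution is bounded and exists for all $t\ge0$.

### A.2 Convergence to a rest point

Solving the Lyapunov equation separately on the expanding and stable blocks of $V$ gives a symmetric $H$ with $HV+V^\top H\succeq I$. Since $ZEZ^\top\succeq0$,

$$\frac d{dt}\operatorname{tr}(Z^\top HZ)=\operatorname{tr}\big((HV+V^\top H)ZEZ^\top\big)\ge\operatorname{tr}(ZEZ^\top).$$

As $Z$ is bounded, $ZEZ^\top$ is integrable on $[0,\infty)$. The derivative of $ZZ^\top$ is $VZEZ^\top+ZEZ^\top V^\top$, so $ZZ^\top$ converges to some $\Sigma$. Also, $\|ZE\|_F^2\le\lambda_1\operatorname{tr}(ZEZ^\top)$, so $\|ZE\|_F^2$ is integrable. It is Lipschitz in time, so $ZE\to0$.

Call $Z$ a *rest point* if $ZE=0$, that is, if $ZZ^\top z_i=\lambda_iz_i$ for all $i$. The $\lambda_i$ are distinct, so the columns are orthogonal. Each is therefore zero or has $\|z_i\|^2=\lambda_i$. This is (3), where the *support* $J$ indexes the nonzero columns.

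Every limit point of the trajectory is a rest point with $\sum_iz_iz_i^\top=\Sigma$, which determines its columns up to sign. The set of limit points is finite and connected, so it is a single point.

### A.3 Distance to the expanding subspace

Let $R$ have orthonormal rows spanning $\mathcal U^\perp$. Then $RV=BR$ with $B$ stable, and $Y=RZ$ satisfies $\dot Y=BYE$. Choose $H'\succ0$ with $H'B+B^\top H'=-I$. Then

$$\frac d{dt}\operatorname{tr}(Y^\top H'Y)=-\operatorname{tr}(YEY^\top)\le0.$$

Thus $\|Y(t)\|_F\le C_V\|Y(0)\|_F$, where $C_V^2$ is the condition number of $H'$. ∎

## B Selection of Components

**Proof outline.** We give a stability test for rest points. Under positivity, only the leading components pass it. Without positivity, we construct a wrong rest point that passes it.

### B.1 Stability of rest points

Let $Z^*$ be a rest point with support $J$. Put $\Sigma=Z^*Z^{*\top}$ and $P_J=Z_J^{*\top}VZ_J^*$, where the subscript selects columns.

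We call $Z^*$ *attracting* if $-P_J$ and all the matrices $V(\lambda_jI-\Sigma)$, $j\notin J$, are stable. We call it *unstable* if one of the latter matrices has an eigenvalue with positive real part. By (4), that eigenvalue is also an eigenvalue of the Jacobian of (2).

**Lemma 5.** *Let $Z^*$ be attracting and $\epsilon>0$. From a neighborhood of $Z^*$, both (2) and (1) with small $\eta$ converge exponentially to a rest point with support $J$ within distance $\epsilon$ of $Z^*$.*

*Proof.* Let $F=\Lambda_J-Z_J^\top Z_J$, with $\Lambda_J=\operatorname{diag}(\lambda_i)_{i\in J}$, and let $P=Z_J^\top VZ_J$. On bounded sets,

$$\dot Z_J=VZ_JF+O(\|Z_{J^c}\|^2),\qquad \dot F=-PF-FP^\top+O(\|Z_{J^c}\|^2).\tag{7}$$

Set $y=(F,Z_{J^c})$. By (4) and (7), $\dot Z=O(\|y\|)$ and $\dot y=\mathcal Ay+O(\|Z-Z^*\|\,\|y\|)$, with $\mathcal A$ stable. Near $Z^*$, a quadratic Lyapunov function of $\mathcal A$ therefore decays exponentially.

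The total displacement of $Z$ is then $O(\|y(0)\|)$, so a trajectory starting close enough stays close and converges. A layer of (1) changes $y$ by $\eta\dot y+O(\eta^2\|y\|^2)$, so the same argument applies. ∎

**Lemma 6** (Ostrowski and Schneider). *Let $A+A^\top\succ0$, and let $B$ be symmetric and invertible. Then $AB$ is hyperbolic, and it has as many eigenvalues with positive real part as $B$.*

*Proof.* Suppose $ABx=i\omega x$ with $x\ne0$ and $\omega$ real. Then $(Bx)^*A(Bx)=i\omega\,x^*Bx$ has zero real part, a contradiction. So no eigenvalue crosses the imaginary axis as $A$ moves linearly to $I$. ∎

### B.2 Proof of Theorem 2(a)

Let $r=\min(k,M)$, and consider a rest point with columns in $\mathcal U$. Its support has at most $r$ elements. For $j\notin J$, the matrix $V(\lambda_jI-\Sigma)$ preserves $\mathcal U$ and is stable on the quotient by $\mathcal U$. On $\mathcal U$, Lemma 6 applies. There, $\lambda_jI-\Sigma$ has the eigenvalues $\lambda_j-\lambda_i$ for $i\in J$, and $\lambda_j$ with multiplicity $k-|J|$.

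If $J\ne\{1,\dots,r\}$, the smallest $j\notin J$ satisfies $j\le r$. Only $j-1<k$ of these eigenvalues are negative, so the point is unstable.

If $J=\{1,\dots,r\}$, then either no index is missing, or $r=k$ and all these eigenvalues are negative. Since also $P_J+P_J^\top\succ0$, the point is attracting.

The rest points form a compact set on which the support is locally constant, and both properties are open. The same alternative therefore holds for all rest points within some distance $\delta'$ of $\mathcal U$. By Theorem 1, it holds for $Z_\infty$ if $\delta=\delta'/C_V$.

We now use Theorem 2 of Lee et al. (2019). It states that, for a $C^1$ map with everywhere invertible derivative, only a null set of points converges to fixed points having an eigenvalue of modulus above one. Apply it to the time-one map of (2), with the vector field cut off outside a large ball. For almost every $Z_0$, the limit is not unstable. It is therefore attracting, with $J=\{1,\dots,r\}$.

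Such a trajectory enters the neighborhood of Lemma 5 in finite time. The layers (1) are its Euler scheme, so they enter it too when $\eta$ is small. ∎

### B.3 Proof of Theorem 2(b)

Let $A$ be the matrix of $V|_{\mathcal U}$ in an orthonormal basis. We first construct a symmetric $B$ with a negative eigenvalue such that $-AB$ is stable.

Let $d_1,\dots,d_k$ be the leading principal minors of $T^\top AT$, and let $d_0=1$. These are nonzero polynomials in $T$. Indeed, they are all positive in a real Schur basis in which each $2\times2$ block starts with a positive diagonal entry. Such a basis exists because each block has positive trace. We can therefore choose an invertible $T$, with first column near $u$, such that $d_1<0$ and all $d_j\ne0$.

Following Fisher and Fuller, let $\Delta$ be diagonal with entries $\operatorname{sign}(d_j/d_{j-1})\,\tau^{j-1}$. As $\tau\downarrow0$, each coefficient of the characteristic polynomial of $T^\top AT\Delta$ is dominated by its leading minor. Its eigenvalues are therefore $\tau^{j-1}(|d_j/d_{j-1}|+o(1))$. This matrix is similar to $AB$ for $B=T\Delta T^\top$, and $B$ has a negative eigenvalue. After a small perturbation, $B$ also has simple spectrum.

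Put $\Sigma=I+\epsilon B$ on $\mathcal U$, with $\epsilon>0$ so small that $\Sigma\succ0$ and $-A\Sigma$ is stable. Take $M=k+1$, and let the eigenvalues of $G$ be those of $\Sigma$ together with $1$. Let the columns of $Z^*$ be the scaled eigenvectors of $\Sigma$, with a zero column for the eigenvalue $1$.

Then $P_J$ is similar to $A\Sigma$. The matrix $V(I-\Sigma)$ equals $-\epsilon AB$ on $\mathcal U$ and is stable on the quotient. So $Z^*$ is attracting, although it erases the eigenvalue $1$ and keeps a smaller one. By Lemma 5, a small neighborhood of $(1-\theta)Z^*$ is the required open set, for small $\theta>0$. ∎

## C The Shared Subspace

**Proof outline.** The components reach full size one at a time. We show that the entries still waiting to grow follow their linearized rates, so the next entry to become large is the next diagonal one.

### C.1 Coordinates and induction hypothesis

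Fix $v_{M+1}\in(0,v_M)$ above the real parts of the remaining eigenvalues. Write

$$Z=\sum_{a\le M}q_aW_a+W_{M+1},$$

where $W_1,\dots,W_M$ are row vectors and the columns of $W_{M+1}$ lie in the complementary invariant subspace. We treat $W_{M+1}$ as a last row with vector entries. We measure these in a norm for which $\|e^{sV}\|\le e^{v_{M+1}s}$ on that subspace, for $s\ge0$.

By (2) and (6),

$$\dot W_a=v_aW_aE,\qquad \dot W_{ai}=v_a\lambda_iW_{ai}+O(\|W_a\|\,\|z_i\|),\tag{8}$$

with $V$ in place of $v_a$ in the last row. We assume $W_{ii}(0)\ne0$ for all $i\le M$, which excludes a null set of $Y$. Let $\sigma_i$ be the sign of $W_{ii}(0)$.

Define

$$g_{ai}(t)=\alpha e^{v_a\lambda_it},\qquad T_p=\frac{\log(1/\alpha)}{v_p\lambda_p},$$

with $T_0=0$ and $g_{a0}=g_{0i}=\alpha$. For $p\ge1$, at time $T_p$,

$$g_{ap}=\alpha^{1-v_a/v_p},\qquad g_{pi}=\alpha^{1-\lambda_i/\lambda_p},\qquad \frac{g_{ap}\,g_{pi}}{g_{ai}}=\alpha^{(1-v_a/v_p)(1-\lambda_i/\lambda_p)}.\tag{9}$$

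Let $\mathcal S_p=\operatorname{span}(q_1,\dots,q_p)$. Let $\mathcal B_p$ be the space of matrices whose first $p$ columns lie in $\mathcal S_p$ and whose other columns vanish. It is invariant under (2).

Take any sequence $\alpha\to0$. Passing to subsequences, we prove the following for $p=0,\dots,M$.

- **(H1)** $Z(T_p+\cdot)$ converges locally uniformly to a solution $\bar Z_p$ in $\mathcal B_p$. This solution tends at $+\infty$ to a rest point $Z^{(p)}$ with support $\{1,\dots,p\}$.
- **(H2)** At time $T_p$, for $a,i>p$, we have $\|W_a\|=O(g_{ap})$, $\|z_i\|=O(g_{pi})$ and $|W_{ai}|=O(g_{ai})$. Also, $\sigma_iW_{ii}/g_{ii}$ is bounded below by a positive constant.

Both hold for $p=0$, with $\bar Z_0=0$.

Statement (H2) is unaffected by a bounded shift of time. Rows and columns solve linear equations with bounded coefficients, so their norms change by bounded factors. The error term in (8) is then $o(g_{ai})$, by (9) for $p\ge1$ and directly for $p=0$.

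### C.2 Between two transitions

Assume both statements for some $p<M$, and put $n=p+1$. For $a,i>p$, define

$$r_a(t)=g_{ap}(T_p)+g_{an}(t),\qquad c_i(t)=g_{pi}(T_p)+g_{ni}(t).$$

The functions $r_a$, $c_i$ and $r_ac_i/g_{ai}$ are positive sums of exponentials, so they are log-convex. At $T_p$ the first summands dominate, and all three functions are at most $4\alpha^{\beta}$ for some $\beta>0$. At $T_n$ the second summands dominate, and all three are at most $4$. Since $T_n-T_p$ is proportional to $\log(1/\alpha)$, there is $\mu>0$ such that

$$r_a,\quad c_i,\quad \frac{r_ac_i}{g_{ai}}\ \le\ \omega(t):=4e^{-\mu(T_n-t)}\qquad\text{on }[T_p,T_n].\tag{10}$$

Fix a small $\epsilon>0$. By (H1), there is a constant $K_0$ such that $\|Z(t_0)-Z^{(p)}\|\le\epsilon^2$ at $t_0=T_p+K_0$, for small $\alpha$. By (H2), there is $b$ independent of $\alpha$ such that $\|W_a\|\le br_a$, $\|z_i\|\le bc_i$ and $|W_{ai}|\le bg_{ai}$ at $t_0$.

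Choose $K$ with $b\,\omega(T_n-K)\le\epsilon^2$. Let $[t_0,t_1]$ be the longest interval, with $t_1\le T_n-K$, on which

$$\|Z-Z^{(p)}\|\le\epsilon,\qquad |W_{ai}|\le2bg_{ai}\quad(a,i>p).\tag{11}$$

We improve both bounds on this interval. The constants $c,C>0$ below do not depend on $\epsilon$, $b$, $K$ or $\alpha$.

**Columns $i>p$.** Let $y=\sum_{a\le p}q_aW_{ai}$. By (11), $\|z_i-y\|\le Cbg_{ni}$. The matrix $V(\lambda_iI-Z^{(p)}Z^{(p)\top})$ preserves $\mathcal S_p$, and its restriction $A$ is stable by Lemma 6. Equation (4) gives $\dot y=Ay+O(\epsilon\|y\|+bg_{ni})$. Since $g_{ni}$ is increasing, for small $\epsilon$ we obtain

$$\|z_i\|\le Cbc_i\le Cb\omega.$$

**The first $p$ columns.** Use (7) with $J=\{1,\dots,p\}$. Positivity gives $P+P^\top\succeq cI$, so

$$\|F(t)\|\le C\epsilon^2e^{-c(t-t_0)}+Cb^2\omega(t)^2,\qquad\|\dot Z_J\|\le C(\|F\|+b^2\omega^2).\tag{12}$$

Hence $\int\|F\|\le C\epsilon^2$. With the previous bound, $\|Z-Z^{(p)}\|\le C\epsilon^2<\epsilon$.

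**Rows $a>p$.** The entries of $W_a$ beyond the $p$-th are at most $2bg_{an}$. By (8), its first $p$ entries $w$ satisfy $\|\dot w\|\le C\|F\|\,\|w\|+Cb^2g_{an}\omega$. Grönwall's inequality gives $\|W_a\|\le Cbr_a$.

**Entries with $a,i>p$.** By (10), the error term in (8) is at most $Cb^2g_{ai}\omega$. Variation of constants shows that $W_{ai}(t)$ differs from its linear evolution from $t_0$ by at most

$$Cb^2\,\omega(T_n-K)\,g_{ai}(t).$$

Increasing $K$ makes this an arbitrarily small multiple of $g_{ai}$. This improves the second bound in (11) and preserves the lower bounds on $\sigma_iW_{ii}/g_{ii}$.

Thus $t_1=T_n-K$. At that time $r_a=O(g_{an})$ and $c_i=O(g_{ni})$. A bounded shift of time gives (H2) for $n$.

### C.3 The transition

By (6) and the Arzelà–Ascoli theorem, $Z(T_n+\cdot)$ converges along a subsequence to a solution $\bar Z_n$ defined on $\mathbb R$. By (H2) and (9), it lies in $\mathcal B_n$.

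Since $\epsilon$ was arbitrary, $\bar Z_n(t)\to Z^{(p)}$ as $t\to-\infty$. This convergence is exponential, by (12) and the column bound. The solution is not constant, because its $(n,n)$ entry at time $-K$ is nonzero, with sign $\sigma_n$.

Let $E_n$ be the leading $n\times n$ block of $E$. On $\mathcal B_n$, equation (5) gives

$$\frac d{dt}\|E_n\|_F^2=-4\langle ZE,VZE\rangle,$$

which is negative away from rest points. Theorem 1, applied in $\mathcal S_n$, shows that $\bar Z_n$ converges to a rest point $Z^{(n)}$. We have $\|E_n\|_F=\lambda_n$ at $Z^{(p)}$, so $\|E_n\|_F<\lambda_n$ at $Z^{(n)}$. None of its first $n$ columns can therefore vanish. This proves (H1) for $n$.

### C.4 The final state

The point $Z^{(M)}$ has columns in $\mathcal S$ and is attracting. By Lemma 5, along the subsequence, $Z_\infty^\top Z_\infty=G$ for small $\alpha$ and $Z_\infty\to Z^{(M)}$. The original sequence was arbitrary, which proves (a).

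Now let the $q_i$ be orthogonal. Suppose that the nonzero columns of $Z^{(p)}$ are $\sigma_i\sqrt{\lambda_i}\,q_i$. By (4), (7) and Lemma 6, the Jacobian on $\mathcal B_n$ at $Z^{(p)}$ has exactly one eigenvalue with positive real part. By the unstable manifold theorem, exactly two nonconstant orbits approach $Z^{(p)}$ exponentially in backward time.

These orbits are explicit. The first $p$ columns stay fixed, and $z_n=\pm d(t)q_n$ with $\dot d=v_nd(\lambda_n-d^2)$. Hence the $n$-th column of $Z^{(n)}$ is $\sigma_n\sqrt{\lambda_n}\,q_n$, which proves (b) by induction. The statement about layers follows from Lemma 5, as in Sec. B.2. ∎

## D Arbitrary Wide Matrices

**Proof outline.** For a given error history, the state depends linearly on $Z_0$. This linear map expands volume exponentially in the accumulated error. There are too few essentially different histories for any of them to keep a random $Z_0$ bounded.

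### D.1 Volume expansion

Let $R\in\mathbb R^{m\times D}$ have orthonormal rows spanning the invariant subspace of $V^\top$ for the $m$ given eigenvalues. Then $RV=BR$, with $\|B\|_2\le1$ and $\operatorname{tr}B\ge\gamma m$.

The matrix $Y=RZ$ satisfies $\dot Y=BYE$, and $Y_0$ has independent $\mathcal N(0,\alpha^2)$ entries. By (6), $\|Y(t)\|_F\le\sqrt M$ for every $G$ in the statement.

Put $s=3ML/\gamma$. For any continuous path $E(t)\succeq0$ with $\int_0^T\operatorname{tr}E=s$, the solution map of $\dot Y=BYE$ is

$$\mathcal L(Y)=\sum_{n\ge0}B^nY\Phi_n,\qquad\Phi_n=\int_{0<t_1<\dots<t_n<T}E(t_1)\cdots E(t_n)\,dt_1\cdots dt_n.$$

Here $\Phi_0=I$ and $\|\Phi_n\|_2\le s^n/n!$. Let $\mathcal F$ be the set of all these maps. It depends on neither $G$ nor $Z_0$.

The operator $Y\mapsto BYE$ has trace $\operatorname{tr}B\operatorname{tr}E$. Liouville's formula therefore gives

$$\det\mathcal L=e^{s\operatorname{tr}B}\ge e^{3mML}\qquad\text{for all }\mathcal L\in\mathcal F.\tag{13}$$

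### D.2 Counting histories

Let $N=\lceil6s\rceil\le7s$. For $n>N$ we have $s^n/n!\le(es/n)^n\le2^{-n}$, so these terms contribute at most $1/4$ to the operator norm of $\mathcal L$.

Group the maps by rounding the entries of $\Phi_1,\dots,\Phi_N$ down to multiples of $1/(2NM)$. Two maps in the same group differ by at most $N\cdot\frac1{2N}+\frac12=1$ in operator norm.

Each entry has absolute value at most $e^s$, and $s\ge M$. So each rounded entry takes at most $4NMe^s+2\le e^{5s}$ values. There are therefore at most $e^{35M^2s^2}$ groups. Choose one representative $\mathcal L'\in\mathcal F$ from each.

### D.3 The union bound

A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. The density of $Y_0$ is at most $(2\pi\alpha^2)^{-mM/2}$. By (13) and $m\ge4e$, each representative satisfies

$$\Pr\big[\|\mathcal L'Y_0\|_F\le2\sqrt M\big]\le\Big(\frac{4e}{m\alpha^2}\Big)^{mM/2}e^{-3mML}\le e^{-2mML}.$$

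By hypothesis, $35M^2s^2=315M^4L^2/\gamma^2\le mML$. With probability at least $1-e^{-mML}$, every representative therefore has $\|\mathcal L'Y_0\|_F>2\sqrt M$.

On this event, suppose that some $G$ in the statement has $\int_0^T\operatorname{tr}E=s$ at a finite time $T$. Then $Y(T)=\mathcal LY_0$ for some $\mathcal L\in\mathcal F$, and its representative satisfies

$$\|\mathcal L'Y_0\|_F\le\|Y(T)\|_F+\|Y_0\|_F\le2\sqrt M.$$

This is a contradiction, so $\int_0^\infty\|E\|_F\le\int_0^\infty\operatorname{tr}E\le s$.

Finally, $\|\dot Z\|_F\le\|E\|_F$, so $Z$ converges. Then $E$ converges too, and its limit is zero because it is integrable. ∎
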